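# The Complexity of the Spectral Boundary of Block Structured Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral boundary of a large random matrix made of correlated $M\times M$ blocks is governed by nonlinear equations in $M^2$ auxiliary variables, found by Patil, Aguirre-López and Bouchaud. We ask how far this description can be simplified, for real Gaussian ensembles with nondegenerate covariance and in the limit of infinitely many blocks. We prove that the largest possible number of holes in the limiting spectrum is $2^{\Theta(M^2)}$. Without correlations between opposite blocks it is $O(M^4)$. As a consequence, polynomial equations of bounded degree for the boundary need of order $M^2$ auxiliary variables in the worst case. We also prove that it is NP-hard to decide exactly whether the limiting spectrum leaves the unit disc, even for zero-mean ensembles close to the Ginibre ensemble.

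## I. Introduction

May's criterion reads the stability of a large ecosystem off the edge of a disc [1]. Correlations between opposite matrix elements turn the disc into an ellipse [2], and block structure produces further shapes [3, 4]. Patil, Aguirre-López and Bouchaud [5] treated arbitrary correlations within a block and between opposite blocks. They reduced the spectral boundary to a finite system of equations and displayed a zoo of shapes for $2\times2$ blocks. They asked how far this zoo extends, and what happens for large blocks.

We work with their ensemble. The matrix $R$ is real Gaussian, with entries $R_{ij}^{\alpha\beta}$, where $i,j\le N$ label the block and $\alpha,\beta\le M$ the position inside it. Its mean and covariance are

$$
\overline{R_{ij}^{\alpha\beta}}=\delta_{ij}\mu_{\alpha\beta},\qquad
NM\,\overline{\delta R_{ij}^{\alpha\beta}\,\delta R_{kl}^{\alpha'\beta'}}=\Psi_{\alpha\beta}^{\alpha'\beta'}\delta_{ik}\delta_{jl}+\Upsilon_{\alpha\beta}^{\alpha'\beta'}\delta_{il}\delta_{jk}. \tag{1}
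$$

Here $\Psi$ and $\Upsilon$ are real symmetric $M^2\times M^2$ matrices with $\Psi\pm\Upsilon\succeq0$. The ensemble is *nondegenerate* if $\Psi\pm\Upsilon\succ0$. Its eigenvalue distribution then converges as $N\to\infty$ at fixed $M$, and the *limiting spectrum* $\Sigma$ is the support of the limit. A *hole* is a bounded connected component of $\mathbb C\setminus\Sigma$.

Several methods describe the spectrum of a given model. Eigenvalues of Kronecker random matrices are located by a matrix Dyson equation [6]. Block models can be treated with R-transforms [7], and their logarithmic potential obeys a variational formula [8]. Collins, Kitagawa, Miyagawa, Yuan and Zhong [9] proved convergence of the spectrum for all polynomials in GUE matrices and gave a convergent algorithm for the limit law. We are not aware of an earlier superpolynomial lower bound on the topological or algebraic complexity of $\Sigma$, or of a hardness result for locating it.

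We prove such bounds here. The ensemble has $O(M^4)$ parameters, yet its spectrum can have $2^{\Theta(M^2)}$ holes, and no more. The reason is that $\Upsilon$ can make the Dyson equation perform of order $M^2$ successive squarings.

Section II A puts the equations of [5] on a rigorous footing. Sections II B and II C construct the squarings. We count holes in Section III A, bound the size of any system of boundary equations in Section III B, and show in Section III C that comparing the spectral radius exactly with 1 is NP-hard. The longer proofs are in the appendices.

## II. Methods

### A. The spectrum for $N\to\infty$

Reshape the columns of $[(\Psi+\Upsilon)/2M]^{1/2}$ and of $\mathrm i[(\Psi-\Upsilon)/2M]^{1/2}$ into $M\times M$ matrices $A_1,\dots,A_{2M^2}$. Then $R$ has the law of $\mu\otimes1+\sum_kA_k\otimes W_k$. The $W_k$ are independent Gaussian Hermitian matrices, real for the first $M^2$ indices and purely imaginary for the others. By asymptotic freeness [10], $R$ converges in $*$-moments to

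$$
X=\mu\otimes1+\sum_kA_k\otimes s_k ,
$$

where the $s_k$ are free standard semicircular elements with trace $\tau$. The operator $X$ depends continuously in norm on $(\mu,\Psi,\Upsilon)$.

Write $\operatorname{tr}=M^{-1}\operatorname{Tr}$ and $\mathsf E=\mathrm{id}\otimes\tau$. We denote the spectrum by $\sigma$ and the spectral radius by $\operatorname{spr}$. The covariances enter through the maps $\mathcal S(v)=\sum_kA_kvA_k^*$ and $\mathcal T(q)=\sum_kA_kqA_k$, that is,

$$
\mathcal S(v)_{\alpha\alpha'}=\frac1M\sum_{\beta,\beta'}\Psi_{\alpha\beta}^{\alpha'\beta'}v_{\beta\beta'},\qquad
\mathcal T(q)_{\alpha\beta'}=\frac1M\sum_{\beta,\alpha'}\Upsilon_{\alpha\beta}^{\alpha'\beta'}q_{\beta\alpha'}. \tag{2}
$$

We also set

$$
\Phi_q(v)=q\,\mathcal S(v)\,q^*,\qquad F_X(z)=\sup_{\epsilon>0}\ \operatorname{tr}\mathsf E\big[(|z-X|^2+\epsilon^2)^{-1}\big].
$$

As a supremum of continuous functions, $F_X(z)$ is lower semicontinuous jointly in $z$ and the parameters.

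**Lemma 1.** *For any ensemble (1) and any $z\in\mathbb C$, the following are equivalent.*

1. $z\notin\sigma(X)$.
2. $F_X(z)<\infty$.
3. *There are matrices $q$ and $v\succeq0$ with*
$$\big(z-\mu-\mathcal T(q)\big)\,q=1, \tag{3}$$
$$v=qq^*+\Phi_q(v). \tag{4}$$
4. *Equation (3) has a solution with $\operatorname{spr}\Phi_q<1$.*

*The solutions in 3 and 4 are then unique, with $q=\mathsf E[(z-X)^{-1}]$ and $\operatorname{tr}v=F_X(z)$.*

**Lemma 2.** *For a nondegenerate ensemble, the eigenvalue distribution of $R$ converges weakly in probability, and $\Sigma=\sigma(X)$. If $t>0$ is such that $(\mu,\Psi-t1,\Upsilon)$ is still an ensemble, with limit operator $X'$, then $\Sigma$ is the closure of $\{F_{X'}>1/t\}$.*

Up to index conventions, the boundary equations of [5] are (3) and $\det(1-\Phi_q)=0$. We claim no novelty for these two lemmas. The first uses Fock space in the spirit of Lehner [11], and closely related invertibility criteria appear in [9, Section 5]. The second rests on [12–14]. Appendix A proves both in the form we need.

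They allow us to build examples from degenerate ensembles.

**Lemma 3.** *Let $X'$ come from any ensemble, and let $K$ be a closed set disjoint from $\sigma(X')$. There is a nonempty open set of nondegenerate parameters, of the same block size, for which $\sigma(X')\subset\Sigma$ and $\Sigma\cap K=\emptyset$.*

*Proof.* The spectrum is upper semicontinuous. So there is $t>0$ such that it avoids $K$ whenever the parameters are within operator norm distance $2t$ of those of $X'$.

By Lemma 1, $F_{X'}=\infty$ on the compact set $\sigma(X')$. By lower semicontinuity, $F_{X''}>1/t$ on this set for every nondegenerate ensemble $X''$ close enough to $X'$. Add $t1$ to the matrix $\Psi$ of such an $X''$ and apply Lemma 2. ∎

### B. A toy example: multiplying with correlations

Let $e_{cd}$ denote the matrix units. For $a\le b$ and $c<d$, setting $\Upsilon_{ca}^{bd}=\Upsilon_{bd}^{ca}=M\kappa$ adds to $\mathcal T(q)$ the term

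$$
\kappa\,(q_{ab}\,e_{cd}+q_{dc}\,e_{ba}).
$$

We call this a *wire* of weight $\kappa$ from $(a,b)$ to $(c,d)$. If $q$ is upper triangular, the second term vanishes. The wire then copies $\kappa q_{ab}$ into position $(c,d)$ and does nothing else. Any set of wires defines an ensemble once $\Psi$ is a large enough multiple of the identity.

Take $\mu=0$ and put $x=1/z$. Suppose that wires bring values $\alpha$ and $\beta$ to positions $(1,2)$ and $(2,3)$ of a $3\times3$ diagonal block. On this block, (3) is solved by

$$
\begin{pmatrix}x&x^2\alpha&x^3\alpha\beta\\0&x&x^2\beta\\0&0&x\end{pmatrix}. \tag{5}
$$

The block is thus a multiplication *gate* with output $x^3\alpha\beta$. Simulating arithmetic by quadratic fixed point equations is a familiar idea, for instance from recursive Markov chains [15].

### C. Packing $m^2$ squarings into a block of size $4m-1$

Separate gates give only about $M/3$ squarings. To do better, we let the gates share indices, in such a way that their interference is of higher order in $x$.

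**Lemma 4.** *For every $m\ge1$ there is a zero-mean ensemble of block size $4m-1$, with limit operator $Y$, and there are indices $a\ne b$, such that*

$$
\tau\big([(z-Y)^{-1}]_{ab}\big)=z^{-D}\big(1+O(1/z)\big)\quad\text{as }z\to\infty,\qquad D=2^{m^2+2}-3 .
$$

*Proof.* Order the indices as $I_1,\dots,I_m,\ K_2,\dots,K_{2m},\ J_1,\dots,J_m$. Number the pairs $(i,j)\in\{1,\dots,m\}^2$ by $t=mi-j+1$, which runs from $1$ to $m^2$. With $q=\mathsf E[(z-Y)^{-1}]$, put

$$
y_0=q_{I_1I_1},\qquad y_t=q_{I_iJ_j}.
$$

For each $t$, install two wires of weight 1 from the position of $y_{t-1}$. One goes to $(I_i,K_{i+j})$ and the other to $(K_{i+j},J_j)$. All these targets are distinct. Let $\Psi$ be a large multiple of the identity.

For small $x$, the matrix $q$ is a convergent power series solving $q=x+x\mathcal T(q)q$. By induction, its coefficients are upper triangular. Hence $\mathcal T(q)$ is supported on the targets, $\mathcal T(q)^3=0$, and

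$$q=x+x^2\mathcal T(q)+x^3\mathcal T(q)^2.$$

In particular $y_0=x$. Summing over the middle index $K_{i+j+u}$ gives

$$
y_t=x^3\sum_u y_{t-1-u}\;y_{t-1+mu}, \tag{6}
$$

where $u$ ranges over the integers with $1\le i+u,\,j+u\le m$. The term $u=0$ is $x^3y_{t-1}^2$. Every other term contains a factor $y_s$ with $s\ge t$, whichever the sign of $u$.

Suppose that $y_{t-1}=x^{D_{t-1}}(1+O(x))$, and let $\Delta\le\infty$ be the least order of vanishing among $y_t,\dots,y_{m^2}$. In the equations (6) for these functions, every term other than $x^3y_{t-1}^2$ has order at least $\Delta+3$. So $\Delta\ge\min(2D_{t-1}+3,\Delta+3)$, which forces $\Delta\ge2D_{t-1}+3$. The term $u=0$ therefore dominates in $y_t$, and

$$
y_t=x^{D_t}(1+O(x)),\qquad D_t=2D_{t-1}+3 .
$$

Since $D_0=1$, we get $D_t=2^{t+2}-3$. Take $(a,b)=(I_m,J_1)$. ∎

Placing one product on each triple $(i,i+j,j)$ is the pattern in Strassen's degeneration of matrix multiplication to independent scalar products [16]. Growth of a similar kind occurs in Pierre's bound $\exp\Theta(n^2/\log n)$ for the rational index of generators of the context-free languages [17].

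## III. Results

### A. The number of holes

**Theorem 1.** *Let $M\ge5$ and $m=\lfloor(M-1)/4\rfloor$. Among nondegenerate ensembles of block size $M$, the following hold.*

*(a) For a nonempty open set of parameters, $\Sigma$ has at least $2^{m^2}$ holes.*

*(b) For a nonempty open set of parameters, the unstable part $\Sigma\cap\{\operatorname{Re}z>0\}$ has at least $2^{m^2}$ connected components.*

*(c) $\Sigma$ never has more than $2^{12M^2+5}$ holes.*

*(d) If $\Upsilon=0$, then $\Sigma$ has at most $96M^4$ holes.*

Parts (a) and (c) match up to the constant in the exponent. Part (d) shows that correlations between opposite blocks are necessary for the exponential growth.

The difficulty in (a) and (b) is that the mean computed in Lemma 4 is far smaller than the fluctuations of the same resolvent entry. We couple that entry to a Ginibre matrix whose disc is very large and tangent to the imaginary axis. To leading order, the edge of the disc responds only to the mean. It then crosses the axis at least $D-1$ times, which gives (b). A second large disc, on the other side of the axis, closes the resulting bays into holes. The proof is in Appendix B.

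### B. The size of the boundary equations

The equations of [5] also produce curves that are not part of the boundary, so we allow such curves. A *boundary system* of degree $d$ with $\nu$ auxiliary variables is a finite set of real polynomial equations of degree at most $d$ in $\operatorname{Re}z$, $\operatorname{Im}z$ and $\nu$ further real unknowns. We require that the set of $z$ for which it is solvable contain $\partial\Sigma$ and have empty interior. The coefficients may depend on the ensemble in any way.

**Theorem 2.** *Every nondegenerate ensemble has a boundary system with $d=4$ and $\nu=4M^2$. For $M\ge5$ there is a nonempty open set of nondegenerate ensembles for which every boundary system satisfies*

$$
d\,(2d-1)^{\nu}\ \ge\ 2^{\lfloor(M-1)/4\rfloor^2}.
$$

For these ensembles, a system of bounded degree needs $\nu=\Omega(M^2)$, which is the order used in [5]. A system of degree polynomial in $M$ needs $\nu=\Omega(M^2/\log M)$. A single polynomial equation in $\operatorname{Re}z$ and $\operatorname{Im}z$, like that of the ellipse, must have degree $2^{\Omega(M^2)}$. The proof is also in Appendix B.

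### C. Deciding stability in discrete time

Large equations do not by themselves rule out a fast stability test. For the dynamics $y\mapsto Ry$, such a test has to decide whether $\Sigma$ lies inside the unit disc. If $\mu=\Upsilon=0$ this takes polynomial time: by Lemma 1, one solves $v=1+\mathcal S(v)$ and checks positivity. Weak correlations already change the situation.

**Theorem 3.** *Fix a rational $\vartheta\in(0,1/2)$. Consider ensembles of arbitrary block size with $\mu=0$ and with rational $\Psi,\Upsilon$, written in binary, such that $\|\Psi-1\|\le\vartheta$ and $\|\Upsilon\|\le\vartheta$. It is NP-hard to distinguish those with $\max_{z\in\Sigma}|z|>1$ from those with $\max_{z\in\Sigma}|z|<1$.*

These ensembles are nondegenerate, and $\Psi=1$, $\Upsilon=0$ is the Ginibre ensemble. Classical hardness results for robust stability involve a worst case over many uncertain parameters [18]. Here the ensemble is completely specified, and the only variable is $z$.

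The proof, in Appendix C, uses gates to generate monomials of exponentially high degree. Their amplitudes are doubly exponentially small, so the intermediate gates disturb the boundary much more than the final ones do. We choose $\Psi$ so that these disturbances cancel exactly on the unit circle. What remains is a prescribed sparse cosine polynomial. Encoding NP-hard problems in sparse polynomials on the circle is an idea of Plaisted [19].

## IV. Discussion

For general ensembles, the equations of [5] have essentially the right size. A much shorter polynomial description of the boundary requires further assumptions on the correlations. So does an exact polynomial-time test of the spectral radius, unless P = NP.

These are worst-case statements, with $N\to\infty$ taken first. Our holes are very thin, and we do not estimate how large $N$ must be to see them. Theorem 3 concerns the exact threshold and does not exclude efficient approximation of the spectral radius.

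Two questions remain open here. The first is the best constant in the exponent of Theorem 1. The second is whether stability in continuous time is also NP-hard. Our cancellation uses the constant modulus of monomials on the unit circle, and we have not found a substitute on the imaginary axis.

## Appendix A: The limiting spectrum

### 1. Proof of Lemma 1

Put $T=z-X$. The implication 1 ⇒ 2 is immediate.

*2 ⇒ 3.* Define

$$
u_\epsilon=\mathsf E[(TT^*+\epsilon^2)^{-1}],\quad v_\epsilon=\mathsf E[(T^*T+\epsilon^2)^{-1}],\quad q_\epsilon=\mathsf E[T^*(TT^*+\epsilon^2)^{-1}].
$$

Then

$$
G:=\mathsf E\begin{pmatrix}\mathrm i\epsilon&T\\T^*&\mathrm i\epsilon\end{pmatrix}^{-1}=\begin{pmatrix}-\mathrm i\epsilon u_\epsilon&q_\epsilon^*\\q_\epsilon&-\mathrm i\epsilon v_\epsilon\end{pmatrix}.
$$

Write $\widehat A=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. The Dyson equation for a self-adjoint matrix-valued semicircular element [10, Chapter 9] reads

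$$G^{-1}=\mathrm i\epsilon+\widehat{z-\mu}-\sum_k\widehat A_kG\widehat A_k.$$

The first row of $G^{-1}G=1$ gives

$$
\epsilon^2\big(1+\mathcal S(v_\epsilon)\big)u_\epsilon+\big(z-\mu-\mathcal T(q_\epsilon)\big)q_\epsilon=1,\qquad
\big(1+\mathcal S(v_\epsilon)\big)q_\epsilon^*=\big(z-\mu-\mathcal T(q_\epsilon)\big)v_\epsilon .
$$

The matrices $u_\epsilon,v_\epsilon$ are positive, and $\operatorname{tr}q_\epsilon^*q_\epsilon\le\operatorname{tr}u_\epsilon=\operatorname{tr}v_\epsilon\le F_X(z)$. We may therefore let $\epsilon\to0$ along a subsequence. The limit solves (3) and (4), with $\operatorname{tr}v=F_X(z)$.

*3 ⇒ 4.* By (3), $q$ is invertible, so $v\succeq qq^*\succ0$. Then (4) gives $\Phi_q(v)\preceq(1-\eta)v$ for some $\eta>0$. Since $\Phi_q$ is a positive map, $\operatorname{spr}\Phi_q<1$.

*4 ⇒ 1.* Realise $s_k=l_k+l_k^*$ on the full Fock space, where the creation operators satisfy $l_j^*l_k=\delta_{jk}$. Put $L_+=\sum_k A_k\otimes l_k$ and $L_-=\sum_k A_k\otimes l_k^*$. Then $L_-qL_+=\mathcal T(q)$, so (3) gives

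$$
T=q^{-1}(1-qL_-)(1-qL_+).
$$

The same relations give $\|(qL_-)^j\|^2=\|\Phi_q^j(1)\|$ and $\|(qL_+)^j\|^2=\|(\Phi_q^*)^j(1)\|$, where $\Phi_q^*$ is the Hilbert–Schmidt adjoint. Both sequences decay geometrically, so both factors are invertible.

*Uniqueness.* Expand the two inverses in geometric series and take the vacuum expectation. Only the constant term survives, so $\mathsf E[T^{-1}]=q$. Finally, $v=(1-\Phi_q)^{-1}(qq^*)$. ∎

### 2. Proof of Lemma 2

A suitable $t$ exists by nondegeneracy. In law, $R=R'+\sqrt t\,G_N$, where $R'$ belongs to the ensemble of $X'$ and $G_N$ is an independent real Ginibre matrix with entries of variance $1/(NM)$. Thus $X$ has the $*$-distribution of $X'+\sqrt t\,c$, with $c$ a standard circular element $*$-free from $X'$. We use three known results.

* If $R'$ converges almost surely in $*$-moments to $X'$, with bounded expected second moment, and $G_N$ is *complex* Ginibre, then the eigenvalue distribution of $R'+\sqrt t\,G_N$ converges to the Brown measure of $X'+\sqrt t\,c$ [12].
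* For deterministic $R'$ with $(NM)^{-1}\operatorname{Tr}R'R'^*$ bounded, the eigenvalue distributions for real and for complex $G_N$ differ by a measure tending to zero in probability [13]. We apply this conditionally on $R'$.
* The support of the Brown measure of $X'+\sqrt t\,c$ is the closure of the open set $\{F_{X'}>1/t\}$ [14].

A Brown measure is supported in the spectrum, so it remains to prove $\sigma(X)\subset\Sigma$.

Let $z_0\notin\Sigma$. Then $F_{X'}\le1/t$ near $z_0$, and $z-X'$ is invertible there by Lemma 1. Let $\|\cdot\|_2$ denote the tracial $L^2$ norm. Outside $\sigma(X')$,

$$
F_{X'}(z)=\|(z-X')^{-1}\|_2^2,\qquad \nabla^2F_{X'}(z)=4\|(z-X')^{-2}\|_2^2>0. \tag{A1}
$$

So $F_{X'}$ has no local maximum there, and $F_{X'}(z_0)<1/t$.

Let $(q,v')$ solve (3) and (4) for $X'$ at $z_0$. The ensembles $X$ and $X'$ have the same $\mu$ and $\mathcal T$, while $\mathcal S(v)=\mathcal S'(v)+t\operatorname{tr}(v)1$. Hence $q$ and $v=v'/(1-tF_{X'}(z_0))$ solve (3) and (4) for $X$. By Lemma 1, $z_0\notin\sigma(X)$. ∎

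## Appendix B: Counting holes

### 1. Proof of Theorem 1(a) and (b)

Take $Y,a,b,D$ from Lemma 4. On the half-plane $H=\{\operatorname{Re}z\ge-1/2\}$, define for small $\delta>0$

$$
g(z)=[(z+1-\delta Y)^{-1}]_{ab},\qquad f(z)=\tau(g(z)),\qquad \varphi(z)=\operatorname{Re}\big(z-f(z)\big).
$$

Since $a\neq b$, both $g$ and $g'$ tend to zero in norm as $\delta\to0$, uniformly on $H$. By Lemma 4, also uniformly on $H$,

$$
f(z)=\delta^{D-1}(z+1)^{-D}\big(1+O(\delta)\big).
$$

Put $k_*=(D-1)/2=2^{m^2+1}-2$, an even number with $k_*\ge2^{m^2}$. For $|k|\le k_*$, let $\omega_k=\tan(\pi k/D)$. Then $(1+\mathrm i\omega_k)^{-D}=(-1)^k\cos^D(\pi k/D)$. We can therefore fix $\delta$ so that $\|g\|,\|g'\|\le1/4$ on $H$, and so that $\varphi(\mathrm i\omega_k)$ is negative for even $k$ and positive for odd $k$.

The function $\varphi$ then increases with $\operatorname{Re}z$ and is negative on $\operatorname{Re}z=-1/2$. By continuity, there is $\xi\in(0,1/2)$ with

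$$
\varphi(\xi+\mathrm i\omega_k)<0\quad(k\text{ even}),\qquad \varphi(-\xi+\mathrm i\omega_k)>0\quad(k\text{ odd}).
$$

Let $c$ be a standard circular element, $*$-free from the entries of $Y$. It is the limit of an independent Ginibre matrix. For $\Lambda\ge2$, and with $e_a,e_b$ the coordinate vectors, the operator

$$
X_0=\begin{pmatrix}\Lambda(c-1)&e_a^{T}\\ e_b&\delta Y-1\end{pmatrix}
$$

is the limit of an ensemble (1) of block size $4m$. For $z\in H$, the lower right block of $z-X_0$ is invertible. Its Schur complement is

$$
z+\Lambda-g(z)-\Lambda c=\Lambda(1-cB)B^{-1},\qquad B=\Big(1+\frac{z-g(z)}{\Lambda}\Big)^{-1}.
$$

By Haagerup and Larsen [20], if $B$ is $*$-free from $c$, then $\sigma(cB)$ is the closed disc of radius $\|B\|_2$ about the origin. Hence $z\in\sigma(X_0)$ if and only if $\|B\|_2\ge1$.

Uniformly on compact subsets of $H$,

$$
\|B\|_2^2=1-\frac{2\varphi(z)}{\Lambda}+O(\Lambda^{-2}).
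$$

For $\operatorname{Re}z\ge1/2$ we also have $\|B\|\le\Lambda/(\Lambda+1/4)<1$. For large $\Lambda$, it follows that:

* the segment $-\tfrac12+\mathrm i[-\omega_{k_*},\omega_{k_*}]$ lies in $\sigma(X_0)$;
* the segments $[-\tfrac12,\xi]+\mathrm i\omega_k$ with $k$ even lie in $\sigma(X_0)$;
* the half-lines $[-\xi,\infty)+\mathrm i\omega_k$ with $k$ odd avoid $\sigma(X_0)$.

These half-lines separate the $k_*+1$ points $\xi+\mathrm i\omega_k$, $k$ even, from one another within the right half-plane. Pad $X_0$ to block size $M$ with deterministic diagonal entries $-1$. Lemma 3, with $K$ the union of the half-lines, proves (b).

For (a), let $X_1=X_0\oplus\Lambda(c'+1)$, where $c'$ is a further free circular element. This has block size $4m+1\le M$. The new summand adds to the spectrum the disc $|z-\Lambda|\le\Lambda$. That disc lies in $\operatorname{Re}z\ge0$, and for large $\Lambda$ it contains $\xi+\mathrm i[-\omega_{k_*},\omega_{k_*}]$.

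For each of the $k_*$ odd values of $k$, the four sides of the rectangle

$$
[-\tfrac12,\xi]+\mathrm i[\omega_{k-1},\omega_{k+1}]
$$

now lie in $\sigma(X_1)$. The segment $[-\xi,-\xi/2]+\mathrm i\omega_k$ in its interior avoids $\sigma(X_1)$. Pad as before, and apply Lemma 3 with $K$ the union of these segments. Each rectangle then contains a hole of $\Sigma$, and the rectangles have disjoint interiors. ∎

### 2. Proof of Theorem 1(c) and (d)

We use Milnor's bound [21]: the common real zeros of polynomials of degree at most $d$ in $n$ variables form at most $d(2d-1)^{n-1}$ connected components.

Substitute $v=ww^*$ in (3) and (4). They become equations of degree at most 4 in the $4M^2+2$ real coordinates of $(z,q,w)$. By Lemmas 1 and 2, their solution set projects onto $\mathbb C\setminus\Sigma$. So this set has at most $4\cdot7^{4M^2+1}\le2^{12M^2+5}$ components, which proves (c).

Now let $\Upsilon=0$. Let $P(z)$ be the determinant of the linear map

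$$
\mathcal L_z(v)=(z-\mu)v(z-\mu)^*-\mathcal S(v)
$$

on Hermitian matrices. It is a real polynomial of degree $2M^2$ in $\operatorname{Re}z$ and $\operatorname{Im}z$. Outside $\Sigma$ we have $q=(z-\mu)^{-1}$ and $\operatorname{spr}\Phi_q<1$. There, $P(z)\neq0$ and $F_X(z)=\operatorname{tr}\mathcal L_z^{-1}(1)$.

If $P$ were nonzero at a point of $\partial\Sigma$, lower semicontinuity would make $F_X$ finite at that point, contradicting Lemma 1. So every hole is a connected component of $\{P\ne0\}$. The complement of a real plane curve of degree $d$ has at most $6(2d)^2$ components [22], which gives $96M^4$. ∎

### 3. Proof of Theorem 2

Take $t$ and $X'$ as in Lemma 2. A point of $\partial\Sigma$ lies in the closure of the open set $\{F_{X'}>1/t\}$, but not in that set. Thus $F_{X'}$ is finite at that point, hence continuous near it, hence equal to $1/t$ there.

The level set $\{F_{X'}=1/t\}$ has empty interior by (A1). By Lemma 1, it is described by equations (3) and (4) for $X'$, with $v=ww^*$, together with $\operatorname{tr}v=1/t$. This is a boundary system with $d=4$ and $\nu=4M^2$.

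For the lower bound, take the ensembles constructed for Theorem 1(a). For each $r\in[-\xi,-\xi/2]$, the points $r+\mathrm i\omega_k$ lie alternately inside and outside $\Sigma$. The line $\operatorname{Re}z=r$ therefore contains at least $k_*$ points of $\partial\Sigma$.

Given any boundary system, the set of $z$ for which it is solvable is semialgebraic with empty interior. It thus meets all but finitely many vertical lines in a finite set. Choose such a line with $r\in[-\xi,-\xi/2]$. Each connected component of the solution set over this line projects to a single point, so there are at least $k_*$ components. Milnor's bound in the remaining $\nu+1$ variables gives $d(2d-1)^\nu\ge k_*\ge2^{m^2}$. ∎

## Appendix C: Proof of Theorem 3

### 1. From cuts to cosine polynomials

It is NP-hard to decide whether a graph with vertices $1,\dots,n$ and edge set $\mathcal E$ has a cut with at least $k$ edges [23]. Put $b=8|\mathcal E|+2$ and

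$$
p(\theta)=2-4k+2\sum_{\{i,j\}\in\mathcal E}\big(1-\cos(b^i\theta)\cos(b^j\theta)\big).
$$

The sum is affine in each cosine, so it is at most twice the maximum cut. If every cut has fewer than $k$ edges, then $p\le-2$ everywhere.

Conversely, let $\varepsilon\in\{0,1\}^n$ describe a cut with at least $k$ edges, and take $\theta=\pi\sum_j\varepsilon_jb^{-j}$. Modulo $2\pi$, each $b^i\theta$ is within $\pi/(b-1)$ of $\pi\varepsilon_i$. The sum is then at least $2k-2\pi|\mathcal E|/(b-1)>2k-1$, so $p(\theta)>0$.

Expanding the products gives

$$p(\theta)=\sum_{e\in E}c_e\cos(e\theta),\qquad 0\in E\subset\{0,\dots,2^h\},$$

with integer coefficients. Both $|E|$ and $h$ are polynomial in the size of the graph. We construct an ensemble whose spectrum lies in the open unit disc if $\max p<0$ and leaves the closed unit disc if $\max p>0$.

### 2. The choice of $\Upsilon$

For $0\le s\le h$, let $E_s$ consist of the numbers $\lfloor e/2^{h-s}\rfloor$ and $\lceil e/2^{h-s}\rceil$ with $e\in E$. Then $E_h=E$ and $E_0\subset\{0,1\}$. If $e\in E_s$ and $s\ge1$, then $\lfloor e/2\rfloor$ and $\lceil e/2\rceil$ belong to $E_{s-1}$.

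Take one index called $0$, and one $3\times3$ gate $(s,e)$ for each $s$ and each $e\in E_s$. Add two further copies $(s,0)'$ and $(s,0)''$ of each gate $(s,0)$, with the same inputs. Let $n_s$ be the number of gates at level $s$, with $n_s=0$ for $s>h$. Set

$$
M=1+3\sum_sn_s,\qquad C=\max(1,\max_e|c_e|),\qquad \kappa=\frac{\vartheta}{CM^3}.
$$

Write $y_g$ for the output of gate $g$. We wire the inputs $(\alpha,\beta)$ of (5) as follows.

* Gate $(0,0)$ receives $\alpha=\kappa^2q_{00}$ and $\beta=\kappa q_{00}$.
* Gate $(0,1)$, if present, receives as $\alpha$ the $(2,3)$ entry of gate $(0,0)$ multiplied by $\kappa$, and $\beta=\kappa q_{00}$.
* Gate $(s,e)$ with $s\ge1$ receives $\alpha=\kappa\,y_{(s-1,\lfloor e/2\rfloor)}$ and $\beta=\kappa\,y_{(s-1,\lceil e/2\rceil)}$.

There is no feedback. So $q_{00}=x$ and the blocks (5) define a block diagonal, upper triangular solution $q(z)$ of (3) for every $z\ne0$. It is a polynomial in $x=1/z$ that vanishes at $x=0$. By induction,

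$$
y_{(s,e)}=\delta_s\,x^{a_s+2e},\qquad \delta_0=\kappa^3,\quad\delta_{s+1}=\kappa^2\delta_s^2,\qquad a_0=5,\quad a_{s+1}=2a_s+3 .
$$

On $|z|=1$, every entry of $q$ has constant modulus. Adding the squares gives

$$
\operatorname{Tr}qq^*=M+n_0(\kappa^2+\kappa^4)+\sum_{s=0}^h(n_s+2\kappa^2n_{s+1})\,\delta_s^2 .
$$

Since $\delta_0^2=\kappa^6$ and $\delta_{s+1}^2=\kappa^4\delta_s^4$, this becomes

$$
\operatorname{tr}qq^*=1+\gamma+\sum_{s<h}\gamma_s\delta_s^4, \tag{C1}
$$

where

$$M\gamma=n_0(\kappa^2+\kappa^4+\kappa^6)+2n_1\kappa^8,\qquad M\gamma_s=\kappa^4(n_{s+1}+2\kappa^2n_{s+2}).$$

These rationals have polynomial bit length, with $0\le\gamma\le\kappa^2$ and $0\le\gamma_s\le\kappa^4$. The numbers $\delta_s$ can have exponential bit length, so they must not appear in $\Psi$.

### 3. The choice of $\Psi$

Denote the three indices of gate $g$ by $1_g,2_g,3_g$. For an unordered pair $P=\{g,g'\}$ of distinct gates, put

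$$
J_P=e_{3_g3_{g'}}+e_{3_{g'}3_g},\qquad v[P]=\tfrac12\big(v_{1_g1_{g'}}+v_{1_{g'}1_g}\big).
$$

Since $q$ is block diagonal, $qJ_Pq^*$ is supported on the two off-diagonal blocks joining $g$ and $g'$. Moreover,

$$
(qJ_Pq^*)[P]=\operatorname{Re}\big(y_g\,\overline{y_{g'}}\big). \tag{C2}
$$

We use the following distinct pairs, for $s<h$ and $e\in E$:

$$
P_s=\{(s,0),(s,0)'\},\qquad P'_s=\{(s,0),(s,0)''\},\qquad Q_e=\{(h,e),(h,0)'\}.
$$

Put $J=\sum_sJ_{P_s}+\sum_eJ_{Q_e}$, and define

$$
\begin{aligned}
\mathcal S(v)&=\lambda(v)\,1+\kappa\,v_{00}\,J+\kappa\sum_{s<h}v[P_s]\,J_{P'_s},\\
\lambda(v)&=\operatorname{tr}v-\gamma\,v_{00}-\kappa^{-2}\sum_{s<h}\gamma_s\,v[P'_s]+\kappa\sum_{e\in E}c_e\,v[Q_e].
\end{aligned}
$$

This map is real and commutes with transposition, so (2) associates to it a real symmetric $\Psi$. The term $\operatorname{tr}(v)1$ corresponds to $\Psi=1$.

In the basis of matrix units, the remaining coefficients of $\mathcal S$, and all those of $\mathcal T$, are at most $C\kappa$ in absolute value. The entries of $\Psi-1$ and $\Upsilon$ are therefore bounded by $MC\kappa$, and their operator norms by $M^3C\kappa=\vartheta$. We have obtained a nondegenerate ensemble of the required kind, computable in polynomial time.

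### 4. The exact cancellation

Let $z=e^{\mathrm i\theta}$, and set

$$
w=1+\kappa J+\kappa^2\sum_{s<h}\delta_s^2J_{P'_s},\qquad v=qwq^*.
$$

Since $\|w-1\|\le M\kappa<1$, we have $0\prec v\preceq2qq^*$. By (C2),

$$
v_{00}=1,\quad \operatorname{tr}v=\operatorname{tr}qq^*,\quad v[P_s]=\kappa\delta_s^2,\quad v[P'_s]=\kappa^2\delta_s^4,\quad v[Q_e]=\kappa\delta_h^2\cos(2e\theta).
$$

Using (C1), we find $\lambda(v)=1+\kappa^2\delta_h^2\,p(2\theta)$. Thus $\mathcal S(v)=w+\kappa^2\delta_h^2\,p(2\theta)\,1$, and

$$
\Phi_q(v)=v+\kappa^2\delta_h^2\,p(2\theta)\,qq^* . \tag{C3}
$$

*Suppose that $\max p<0$.* By (C3), there is $\eta>0$ such that $\Phi_q(v)\preceq(1-\eta)v$ on the whole unit circle. On the circle, $v$ is bounded and uniformly positive definite. Hence, for some $j$, the function

$$
\operatorname{Tr}\Phi_q^j(1)=\sum_{k_1,\dots,k_j}\|qA_{k_1}\cdots qA_{k_j}\|_{\rm HS}^2
$$

is less than 1 for $|x|=1$. It is a sum of squared moduli of polynomials in $x$, so it is subharmonic and stays below 1 for $|x|\le1$. Since $\Phi_q$ is a positive map, this gives $\operatorname{spr}\Phi_{q(z)}<1$ for all $|z|\ge1$. By Lemmas 1 and 2, $\Sigma$ lies in the open unit disc.

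*Suppose that $p(2\theta)>0$ for some $\theta$.* Then (C3) gives $\Phi_q(v)\succeq(1+\eta)v$ for some $\eta>0$, so $\operatorname{spr}\Phi_{q(z)}>1$ at $z=e^{\mathrm i\theta}$. By continuity, the same holds at some $z_1$ with $|z_1|>1$.

Assume that $\Sigma$ lies in the closed unit disc. Then $\mathsf E[(z-X)^{-1}]$ is holomorphic for $|z|>1$. By Lemma 1 it equals $q(z)$ for large $z$, and therefore also at $z_1$. Lemma 1 now gives $\operatorname{spr}\Phi_{q(z_1)}<1$, a contradiction. So $\max_{z\in\Sigma}|z|>1$. ∎
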